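\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Net}{\mathcal N^+}
\newcommand{\M}{\mathcal M}
\newcommand{\Mbar}{\overline{\mathcal M}}
\newcommand{\dist}{\operatorname{dist}}

\title{Quartet Inequalities at Large Blobs of a Species Network:\\
Undecidability under the Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Network Multispecies Coalescent model, the tree of blobs of a species
network forces equalities between quartet concordance factors. For a resolved
tree of blobs on four taxa, it is known to force nothing more. We show that this
complete description has no counterpart for general trees. Consider all binary
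networks, with any number of hybridizations, whose unrooted tree of blobs is $T$.
If some node of $T$ has degree at least four and at least two non-leaf neighbors,
as is possible on six taxa, then their concordance factors do not form a
semialgebraic set. If some node has at least $k_0$ non-leaf neighbors, for an
absolute constant $k_0$, then it is undecidable whether a given linear inequality
in concordance factors holds for all of these networks. For one fixed tree of
blobs with an outgroup, it is also undecidable whether any network has a larger
quartet pseudolikelihood for given gene trees than the star tree does. These
results concern exact comparisons, and do not rule out approximation.
\end{abstract}

\section{Introduction}

When hybridization and incomplete lineage sorting have both shaped a collection
of gene trees, the standard model for their distribution is the Network
Multispecies Coalescent (NMSC). Many inference methods use this distribution only
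through its quartet concordance factors ($CF$s), the probabilities of the
unrooted 4-taxon gene tree topologies. For instance, SNaQ \cite{SNaQ} seeks a
network maximizing a pseudolikelihood built from them. Such methods usually limit
the number of hybridizations or the way in which they are arranged.

Allman, Ba\~nos, Mitchell and Rhodes \cite{ABMR} showed that one feature of a
network can be recovered with no such limit. This is the tree of blobs, which
records the cut edges of the network and hides everything else. Cut edges impose
equalities on $CF$s, and for generic parameters these equalities identify the
tree. The same paper proves a converse on four taxa: every positive $CF$
satisfying the equality for $ab|cd$ comes from a network with that tree of blobs
\cite[Proposition 1]{ABMR}. Thus an infinite family of networks, of unbounded
complexity, gives a model that is just a line segment.

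Later work has provided algorithms for the tree of blobs \cite{TINNiK,Frohn}, and
has identified structure within planar or galled tree-child blobs
\cite{RBXA,AABR}. For small level-1 networks, polynomial equalities and
inequalities in quartet $CF$s are derived in \cite{ABGR}, and equalities in
quintet $CF$s in \cite{Quintets}. Inequalities for 3-cycles under a substitution
model are studied in \cite{Currie}. For any one network topology, a finite
description of the $CF$s by polynomial equalities and inequalities exists, and
can in principle be computed. To our knowledge, it has not been determined whether
this remains true, beyond four taxa, when only the tree of blobs is specified.
Such a description would say exactly what the hypothesis ``the tree of blobs is
$T$'' predicts about quartets.

\medskip

We show that in general there is no such description. Let $\M(T)$ be the set of
$CF$s of all binary networks with tree of blobs $T$. If $T$ has a node of degree
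at least four with at least two non-leaf neighbors, then $\M(T)$ is not
semialgebraic (Theorem \ref{thm:six}). The smallest such tree has six taxa. If
$T$ has a node with sufficiently many non-leaf neighbors, then no algorithm can
recognize even the \emph{linear} inequalities that hold on $\M(T)$ (Theorem
\ref{thm:main}).

This has a consequence for the two-stage approach in which a tree of blobs is
inferred first and its blobs are resolved afterwards. For one fixed tree of blobs
with an outgroup, no algorithm can decide from a list of gene trees whether some
resolution has a higher pseudolikelihood than the star tree (Theorem
\ref{thm:PL}). When one does, the number of hybrid nodes it needs has no
computable bound in terms of the number of gene trees.

Both phenomena have the same source. Lineages entering a blob through one cut
edge are exchangeable, so any two of them behave like two members of an
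arbitrarily large sample. The $CF$s on a fixed set of taxa are therefore
densities of small patterns in arbitrarily large trees. Conversely, the inverted
trees of hybrid edges used in \cite[Proposition 1]{ABMR} can distribute these
lineages along a path in any prescribed way. We use this freedom first to encode
an integer, and then to encode a computation.

The closest precedent we know is the theorem of Hatami and Norine \cite{HN} that
linear inequalities between graph homomorphism densities are undecidable. Seki
\cite{Seki} proved an analog for subword counts, and subtree densities in large
binary trees are studied in \cite{BP}. The reductions in \cite{HN,Seki} start
from Hilbert's tenth problem, and express products by passing to larger patterns.
Here every pattern has four leaves, and we simulate a counter machine instead.
Such simulations by motions of piecewise constant velocity go back to
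\cite{AMP,HKPV}. In our setting the rules of the machine can be broken at a
price, so errors must be controlled. We make them summable by means of a
geometrically growing quantity, a device also used for polynomial maps in
\cite{Positivity}.

\medskip

Section \ref{sec:models} sets out the model and the two constructions on which
the arguments rest. Section \ref{sec:six} treats six taxa. In Section
\ref{sec:large} we relate linear inequalities on large networks to the costs of
closed polygonal paths, and show that these paths can simulate a machine. Section
\ref{sec:main} deduces the undecidability theorems and notes what remains open.

\section{Networks and models}\label{sec:models}

\subsection{Trees of blobs and concordance factors}

We use the conventions of \cite{ABMR}. A \emph{network} $\Net$ is a rooted binary
phylogenetic network on a taxon set $X$. Its tree edges have positive lengths,
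its hybrid edges have non-negative lengths, and the two edges entering a hybrid
node have positive hybridization parameters summing to 1. We do not restrict its
level or require it to be ultrametric. A taxon is an \emph{outgroup} if it is a
child of the root.

The \emph{blobs} of a network are the components left when its cut edges are
deleted. By its \emph{tree of blobs} we always mean the reduced unrooted tree
$T_{rd}(\mathcal N^-)$ of \cite{ABMR}. This is the tree on $X$, with no nodes of
degree 2, whose splits are the splits of $X$ induced by cut edges.

Under the NMSC one lineage is traced upward from each taxon. Any two lineages in
the same edge coalesce at rate 1. At a hybrid node, lineages choose parental
edges independently, according to the hybridization parameters. Those reaching
the root enter a population of infinite duration. The probability that the gene
tree displays the quartet $q=ab|cd$ is $CF_q$. We call the vector of all $CF_q$
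the \emph{table} of the network, and use the same word for any random binary tree.

\begin{definition}
For a tree $T$ on $X$ with no nodes of degree 2, $\M(T)$ is the set of tables of
all networks whose tree of blobs is $T$. Its Euclidean closure is $\Mbar(T)$.
\end{definition}

A set is \emph{semialgebraic} if it is a finite union of sets, each defined by
finitely many real polynomial equalities and inequalities. By the
Tarski--Seidenberg theorem, projections and closures of semialgebraic sets are
semialgebraic. Moreover, when the defining polynomials have rational
coefficients, it is decidable whether the set is empty \cite{BPR}.

\subsection{Pairs of taxa and cut edges}

The \emph{branches} at an internal node $v$ of $T$ are the components of
$T\smallsetminus v$. A branch has at least two taxa exactly when the neighbor of
$v$ in it is not a leaf.

\begin{definition}
A \emph{selection at $v$} is a set $Y$ consisting of one or two taxa from each of
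some of the branches at $v$. The taxa chosen from one branch form a \emph{group},
and a group of size two is a \emph{pair}. One group $\{o\}$ of size one is
distinguished. A subset of $Y$ is a \emph{clade} of a network if it is the set of
taxa in $Y$ below some cut edge.
\end{definition}

We name a pair $\{z,z'\}$ by the letter $z$, and in subscripts the second
occurrence of a letter stands for the primed taxon. Thus $CF_{aa|bo}$ means
$CF_{aa'|bo}$.

In a network with tree of blobs $T$, a cut edge separates each pair from the rest
of $Y$. So, depending on the location of the root, either the pair or its
complement in $Y$ is a clade. In the first case the pair can be enlarged.

\begin{lemma}\label{lem:extend}
Let $Z$ be a set of pairs which are clades of $\Net$, and let $N\ge2$. There is a
random binary tree, with $N$ leaves of type $z$ for each $z\in Z$ and one leaf
for each remaining taxon of $Y$, such that
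\begin{enumerate}
\item its distribution is invariant under permuting leaves of the same type, and
\item retaining only two leaves of each type gives the gene tree distribution of
$\Net$ on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in Z$ choose a cut edge defining the clade. Let $\theta_z\in(0,1)$ be the
probability that the lineages of $z,z'$ leave the top of this edge without
coalescing. Replace the edge and everything below it by a pendant edge of length
$-\log\theta_z$. If two lineages are sampled at its leaf, the distribution of
topological gene trees on $Y$ is unchanged. (Similar replacements are made in
\cite{SNaQ,ABGR}.) Now sample $N$ lineages there. These are exchangeable, and
restricting the NMSC to a subsample gives the NMSC for that subsample.
\end{proof}

The two cases can be separated by a linear function. For a pair $z$ and three
other taxa $x,p,o\in Y$, let
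\[
\Gamma_z(x)=CF_{zz|xo}+CF_{zz|xp}+3\,CF_{zx|po}-\tfrac12 .
\]

\begin{lemma}\label{lem:root}
For every network with tree of blobs $T$ we have $\Gamma_z(x)\ge0$. If the pair
$z$ is not a clade, then $\Gamma_z(x)\ge 1/2$.
\end{lemma}

\begin{proof}
Suppose $z$ is a clade, and apply Lemma \ref{lem:extend} to it. In the resulting
tree, delete the node at which the paths between $x,p,o$ meet. Let $f_x,f_p,f_o$
be the fractions of the leaves of type $z$ in the components containing $x,p,o$.
Two leaves in the component of $p$ display $zz|xo$, and two in that of $o$ display
$zz|xp$. Hence
\[
\Gamma_z(x)+\tfrac12\ \ge\ \mathbb E\,(f_p^2+f_o^2+3f_x)-O(1/N).
\]
Since $f_p^2+f_o^2+3f_x\ge\frac12(1-f_x)^2+3f_x\ge\frac12$, letting $N\to\infty$
gives $\Gamma_z(x)\ge0$.

Otherwise some cut edge lies above $x,p,o$ but not above $z,z'$. Let
$E_{xo},E_{xp},E_{po}$ be the events that the indicated two of these three
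lineages are the first to coalesce, and do so before leaving that edge. On the
remaining event $E_0$, all three leave the edge and are exchangeable. Thus
\[
CF_{zz|xo}\ge\Pr(E_{xo}),\qquad CF_{zz|xp}\ge\Pr(E_{xp}),\qquad
CF_{zx|po}=\Pr(E_{po})+\tfrac13\Pr(E_0),
\]
and so $\Gamma_z(x)+\frac12\ge1$.
\end{proof}

\subsection{Combs}

We next describe a family of random trees whose tables can be approached by those
of networks.

\begin{definition}
A \emph{comb} for a selection $Y$ is a finite sequence of \emph{teeth}. Each tooth
belongs to a group other than $\{o\}$ and has a positive weight, and the weights
for each such group sum to 1. The random tree of the comb is formed as follows.
Each taxon other than $o$ independently picks a tooth of its group, according to
the weights. Two taxa picking the same tooth are joined into a cherry. The single
taxa and cherries are then attached, in the order of their teeth, along a path
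ending at $o$.
\end{definition}

There is a continuous version. Give each group $z\ne\{o\}$ a continuous
distribution function $G_z$ on $\mathbb R$, and let its taxa draw positions from
$G_z$, with all draws independent. Attaching the taxa in increasing order of
position along a path ending at $o$ gives the \emph{random caterpillar} of the
$G_z$.

\begin{figure}
\centering
\begin{tikzpicture}[scale=.8,thick]
\draw (7,0)--(5,5)--(4,4.2)--(1,2.4);
\draw[red,->] (1,2.4)--(1.47,1.27);
\draw[red,->] (3,3.6)--(1.55,1.28);
\draw[red,->] (2,3)--(3.93,1.26);
\draw[red,->] (4,4.2)--(4,1.3);
\draw (1.5,1.2)--(1.5,.6) (1,0)--(1.5,.6)--(2,0);
\draw (4,1.2)--(4,.6) (3.5,0)--(4,.6)--(4.5,0);
\node[above left] at (1,2.4) {$x_1$};
\node[above left] at (2,3) {$x_2$};
\node[above left] at (3,3.6) {$x_3$};
\node[above left] at (4,4.2) {$x_4$};
\node at (1,-.35) {$a$}; \node at (2,-.3) {$a'$};
\node at (3.5,-.3) {$b$}; \node at (4.5,-.3) {$b'$};
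\node at (7,-.35) {$o$};
\end{tikzpicture}
\caption{The network of Lemma \ref{lem:comb} for a comb with teeth $a,b,a,b$,
before $x_1$ is suppressed. Hybrid edges are drawn as red arrows.}\label{fig:comb}
\end{figure}

\begin{lemma}\label{lem:comb}
The table of any comb or random caterpillar is the restriction to $Y$ of a point
of $\Mbar(T)$. If $o$ is adjacent to $v$, the approximating networks can be chosen
to have outgroup $o$.
\end{lemma}

\begin{proof}
Let $B_0,\dots,B_k$ be the branches at $v$, with $o\in B_0$. Root each at the
neighbor of $v$, and turn it into a binary network $\mathcal N_i$ by replacing
every multifurcation with a cycle.

Given a comb, add one tooth for each of $B_1,\dots,B_k$ at the beginning, and again
at the end. For branches meeting $Y$, give the new teeth small weights and
renormalize. For the other branches the weights are irrelevant. This changes the
table on $Y$ by arbitrarily little.

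If there are now $m$ teeth, form a directed path $x_m\to\dots\to x_1$. For each
$i\ge1$, merge the nodes $x_j$ corresponding to teeth of $B_i$ by an inverted
binary tree of hybrid edges. Join the lowest node of this tree to the root of
$\mathcal N_i$. Choose hybridization parameters so that a lineage from
$\mathcal N_i$ joins the path at $x_j$ with probability equal to the weight of
tooth $j$. Add a root whose children are $x_m$ and the root of $\mathcal N_0$, as
in Figure \ref{fig:comb}. Give length $1/\epsilon$ to all edges incident to any
$x_j$, and length $\epsilon$ to all others. Finally, suppress $x_1$.

Every edge of an inverted tree lies on a cycle. So does every edge of the path,
since it lies between the first and last teeth of some branch. The path and the
inverted trees thus form one blob, and the tree of blobs is $T$. As
$\epsilon\to0$, with probability tending to 1 no coalescence occurs in a short
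edge, and all lineages entering a long edge coalesce in it. The gene tree on $Y$
therefore converges in distribution to the tree of the comb. Compactness gives
the required point of $\Mbar(T)$.

For a random caterpillar, divide $\mathbb R$ into finitely many intervals, each of
mass at most $\epsilon$ under every $G_z$. Take one tooth for each interval and
each group with positive mass there, listed in the order of the intervals. The
comb and the caterpillar give the same quartet on four taxa unless two of them
fall in one interval. This has probability at most $6\epsilon$.
\end{proof}

\section{Concordance factor inequalities on six taxa}\label{sec:six}

In this section the selection consists of two pairs $a,b$ and two single taxa
$p,o$. Define
\begin{align*}
\kappa&=CF_{aa|po}+CF_{bb|po},\\
\lambda&=CF_{aa|bo}+CF_{aa|bp}+CF_{bb|ao}+CF_{bb|ap}+8\,CF_{ab|po}-\kappa-\tfrac43,\\
\mu&=1-2\,CF_{bp|ao}+\tfrac16\kappa .
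\end{align*}
The following family of linear inequalities detects whether $1/w$ is an integer.

\begin{proposition}\label{prop:six}
If both pairs are clades of a network, then for every $w>0$ its table satisfies
\[
\lambda-w\mu+\tfrac23w^2\ \ge\ \tfrac1{24}\,w^2\dist(1,w\mathbb Z)^2 .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:extend} to both pairs, and fix one outcome of the random tree.
Call the subtrees hanging off the path from $p$ to $o$ \emph{blocks}, and number
them starting from $p$. Let $\alpha_i,\beta_i$ be the fractions of the leaves of
types $a,b$ in block $i$.

Divide $[0,2]$ into consecutive intervals of lengths
$\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$, colored $a,b,a,b,\dots$. Let $F(t)$ and
$G(t)$ be the total lengths of colors $a$ and $b$ in $[0,t]$, and let $S=F-G$.
Since $dt=dF+dG$, integration by parts gives
\begin{gather}
\int S\,dt=1-2\int G\,dF,\label{eq:lin}\\
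2\int F(1-F)\,dG+2\int G(1-G)\,dF=\frac23-\int S^2\,dt.\label{eq:quad}
\end{gather}
(Identities like \eqref{eq:quad} underlie the two-sample test of Lehmann
\cite{Lehmann}.)

Assign each leaf a subinterval of length $1/N$ within the interval for its block
and type. Choose two points of color $a$ and one of color $b$, independently and
uniformly, and consider the corresponding leaves. The two $a$-leaves coincide with
probability $1/N$. Let $A$ be the event that they lie in one block, and $B$ the
event that the $b$-point lies between the $a$-points. If the three leaves are
distinct and the $b$-leaf shares a block with neither of the others, then
\[
\mathbf 1_{aa|bo}+\mathbf 1_{aa|bp}=1+\mathbf 1_A-\mathbf 1_B .
\]
Indeed, both sides are 2 on $A$, 0 on $B$, and 1 otherwise. The right side is
never more than 2, and the $b$-leaf shares a block with an $a$-leaf with
probability at most $2\sum\alpha_i\beta_i$. Therefore
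\[
\Pr(aa|bo)+\Pr(aa|bp)\ge
1+\sum\alpha_i^2-2\int F(1-F)\,dG-4\sum\alpha_i\beta_i-O(1/N).
\]

Add the corresponding inequality with $a$ and $b$ exchanged, and average over the
tree. Letting $\ell$ run through all the $\alpha_i$ and $\beta_i$, we have
\[
\mathbb E\sum\ell^2=\kappa+O(1/N),\qquad
\mathbb E\sum\alpha_i\beta_i=CF_{ab|po},\qquad
\mathbb E\int G\,dF=CF_{bp|ao}.
\]
So \eqref{eq:lin} and \eqref{eq:quad} yield
\begin{equation}\label{eq:lm}
\lambda\ge\mathbb E\int S^2dt-O(1/N),\qquad
\mu=\mathbb E\Big(\int S\,dt+\frac16\sum\ell^2\Big)+O(1/N).
\end{equation}

On an interval of length $\ell$ the function $S$ has constant slope $\pm1$, so the
integral of $(S-w/2)^2$ over it is at least $\ell^3/12$. Summing, and using
$\sum\ell=2$, we obtain
\begin{equation}\label{eq:cubic}
\int S^2dt-w\Big(\int S\,dt+\frac16\sum\ell^2\Big)+\frac23w^2\ \ge\
\frac1{12}\sum\ell(\ell-w)^2 .
\end{equation}
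Finally, $\sum\alpha_i=1$ and $\max(\alpha_i,|\alpha_i-w|)\ge w/2$. By the
Cauchy--Schwarz inequality,
\[
\dist(1,w\mathbb Z)\le\sum\min(\alpha_i,|\alpha_i-w|)
\le\frac2w\sum\alpha_i|\alpha_i-w|
\le\frac2w\Big(\sum\alpha_i(\alpha_i-w)^2\Big)^{1/2}.
\]
The same holds for the $\beta_i$, so the right side of \eqref{eq:cubic} is at least
$w^2\dist(1,w\mathbb Z)^2/24$. Take expectations, use \eqref{eq:lm}, and let
$N\to\infty$.
\end{proof}

For $\mu>0$, taking $w=3\mu/4$ shows that $(\mu,\lambda)$ lies on or above the
parabola $\lambda=3\mu^2/8$, and can approach it only where $4/(3\mu)$ is an
integer. Edge and triangle densities of graphs touch a parabola in a similar
discrete way, a fact exploited in \cite{HN}.

\begin{theorem}\label{thm:six}
Suppose $T$ has a node of degree at least four with at least two non-leaf
neighbors. Then neither $\M(T)$ nor $\Mbar(T)$ is semialgebraic.
\end{theorem}

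\begin{proof}
Select pairs $a,b$ and taxa $p,o$ at this node. Let $\mathcal O$ be the open set of
tables with $\Gamma_a(b)<1/2$ and $\Gamma_b(a)<1/2$. By Lemma \ref{lem:root}, both
pairs are clades of any network with tree of blobs $T$ and table in $\mathcal O$.
The inequality of Proposition \ref{prop:six} thus holds on $\M(T)\cap\mathcal O$,
and by continuity on $\Mbar(T)\cap\mathcal O$. It follows that
\[
W=\big\{w>0:\ \lambda-w\mu+\tfrac23w^2=0
\text{ at some point of }\Mbar(T)\cap\mathcal O\big\}
\]
contains only reciprocals of integers.

Now let $w=1/n$. Consider the comb with one tooth for $p$, followed by $2n$ teeth
$a,b,a,b,\dots,a,b$ of weight $w$. Its table has
\begin{gather*}
CF_{aa|po}=CF_{bb|po}=w,\qquad CF_{ab|po}=0,\qquad CF_{bp|ao}=\tfrac12(1-w),\\
CF_{aa|bo}=CF_{bb|ap}=\tfrac13+w-\tfrac13w^2,\qquad
CF_{aa|bp}=CF_{bb|ao}=\tfrac13+\tfrac23w^2 .
\end{gather*}
Hence $\lambda=2w^2/3$ and $\mu=4w/3$, so $\lambda-w\mu+\frac23w^2=0$. Also
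$\Gamma_a(b)=\Gamma_b(a)=\frac16+w+\frac13w^2$, which is less than $1/2$ for
$n\ge4$. By Lemma \ref{lem:comb}, $1/n\in W$ for all $n\ge4$.

Thus $W$ is infinite but contains no interval, so it is not semialgebraic. By the
Tarski--Seidenberg theorem $\Mbar(T)$ is not semialgebraic, and hence neither is
$\M(T)$.
\end{proof}

\section{Concordance factor inequalities on large networks}\label{sec:large}

In Section \ref{sec:six} a large tree was turned into a walk $S$ on the line, and
$CF$s measured the integral of a quadratic function along it. With more pairs, the
walk can take place in a space of higher dimension.

\subsection{Inequalities and loops}

\begin{definition}
A \emph{move system} consists of a finite set $Z$ of \emph{moves}, vectors
$u_z\in\mathbb Z^d$ with $\sum_{z\in Z}u_z=0$, and quadratic forms $Q_z$ on
$\mathbb R^d$ with rational coefficients. A \emph{path} is a continuous map $D$ from
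a compact interval to $\mathbb R^d$, with the interval divided into finitely many
subintervals, on each of which one move $z$ is \emph{in use} and $D'=u_z$. A
\emph{loop} is a path that begins and ends at 0. Writing $z(t)$ for the move in use
at time $t$, the \emph{cost} of a loop is $\int Q_{z(t)}(D(t))\,dt$.
\end{definition}

Given a move system, take a selection with one pair for each move. Let
$Q_z(\cdot,\cdot)$ be the symmetric bilinear form with $Q_z(u,u)=Q_z(u)$, and set
\[
\Lambda=\sum_{x,y,z\in Z}Q_z(u_x,u_y)\,CF_{xy|zo},
\]
where $CF_{zz|zo}$ is interpreted as $1/3$. Since the $u_z$ sum to zero, $\Lambda$
vanishes when all $CF$s are $1/3$.

\begin{proposition}\label{prop:loops}
\leavevmode
\begin{itemize}
\item[(a)] If no loop has negative cost, then $\Lambda\ge0$ for every network in
which all the pairs are clades.
\item[(b)] If some loop has negative cost, then there are continuous distributions
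$G_z$ on $[0,1]$ and a constant $c>0$ with the following property. Let $G_*$ be the
uniform distribution on $[2,3]$, and $0<\delta\le1$. Any random caterpillar in which
each pair $z$ has distribution $\delta G_z+(1-\delta)G_*$ has $\Lambda=-c\delta^3$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Apply Lemma \ref{lem:extend} to all the pairs, discard any single taxa other
than $o$, and root the tree at $o$. Order the two children of each internal node by
an independent fair coin. (This way of passing from trees to orderings is familiar
from hardness reductions; see \cite{CMA}.) This orders the leaves other than $o$.
For distinct leaves $i,j,l$, the probability that $i$ and $j$ both precede $l$ is
$1/2$ if the tree displays $ij|lo$, and $1/4$ if it does not.

Read the leaves in order, and for each leaf $l$ use the move $z_l$ given by its type
for time $1/N$. Starting from 0, this gives a loop, of cost
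\[
N^{-3}\sum_{i,j,l\text{ distinct}}
\mathbf 1\{i,j\text{ precede }l\}\;Q_{z_l}(u_{z_i},u_{z_j})+O(1/N).
\]
The implied constant depends only on the move system. The expectation of this cost,
over the coins and the tree, is
\[
\frac14\sum_{x,y,z}Q_z(u_x,u_y)\,(1+CF_{xy|zo})+O(1/N)=\frac14\Lambda+O(1/N).
\]
It is non-negative for every $N$, so $\Lambda\ge0$.

(b) Multiplying all durations in a loop by $\sigma>0$ multiplies its cost by
$\sigma^3$. So there is a loop $D$ of cost $-c<0$ on an interval $[0,\tau]$ with
$\tau<1$. For $t\le\tau$ let $G_z(t)$ be the time for which $z$ has been in use up
to $t$. Extend $G_z$ linearly to $[\tau,1]$, with $G_z(1)=1$. Then $\sum G_zu_z$
equals $D$ on $[0,\tau]$ and vanishes elsewhere.

Let $G_z^\delta=\delta G_z+(1-\delta)G_*$. A caterpillar displays $xy|zo$ exactly
when $z$ has the largest of the three positions. Thus
$CF_{xy|zo}=\int G_x^\delta G_y^\delta\,dG_z^\delta$, which also gives $1/3$ when
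$x=y=z$. Hence
\[
\Lambda=\sum_z\int Q_z\Big(\sum_xG^\delta_xu_x\Big)\,dG_z^\delta
=\sum_z\int_0^\tau Q_z(\delta D)\,\delta\,dG_z=-c\delta^3 .\qedhere
\]
\end{proof}

\subsection{Counter graphs}

It is convenient to use machines whose counters may be negative, and whose only
tests are for equality with zero.

\begin{definition}
A \emph{counter graph} is a finite directed graph with vertex set $I$ and distinct
vertices $0,1,f$, in which the only arc incident to $0$ is $e_0=(0,1)$. Each arc $e$
has an increment $a_e\in\mathbb Z^3$ and a set $J_e\subseteq\{1,2,3\}$ of tested
counters, with $J_{e_0}=\emptyset$. A directed walk $e_0,e_1,\dots,e_r$ is a
\emph{run} if, for every $m\le r$, the entries of
\[
\nu_m=a_{e_0}+\dots+a_{e_m}
\]
indexed by $J_{e_m}$ vanish. The graph \emph{accepts} if some run ends at $f$.
\end{definition}

\begin{lemma}\label{lem:minsky}
There are counter graphs $H_n$, $n\ge0$, identical except that $a_{e_0}=(n,0,0)$,
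for which it is undecidable whether $H_n$ accepts. They can be chosen bipartite,
with at most one arc, in either direction, between any two vertices.
\end{lemma}

\begin{proof}
A two-counter program has instructions of the forms ``increment counter $r$ and go
to $i$'' and ``if counter $r$ is zero go to $i$, otherwise decrement it and go to
$j$''. There is a fixed such program for which it is undecidable whether it halts
when started on counter values $(n,0)$ \cite[Chapter 14]{Minsky}.

Take one vertex per instruction, with 1 for the first, and a vertex $f$ for halting.
An increment, or the zero branch of a test, becomes a single arc. The other branch
becomes an arc decrementing counter $r$, followed by two new vertices. The first has
a self-loop transferring one unit from counter $r$ to counter 3, and is left by an
arc testing counter $r$. The second has a self-loop transferring one unit back, and
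is left by an arc testing counter 3. If counter 3 starts at zero, this sequence can
be completed exactly when the decremented value is non-negative. It then restores
that value and leaves counter 3 at zero. So after adding $e_0$, the graph accepts
exactly when the program halts.

Finally, replace each arc other than $e_0$ by a directed path of four arcs. The
first carries the old labels, and the others have zero increments and no tests.
\end{proof}

\subsection{Simulating a counter graph}

We now turn $H_n$ into a move system. Let $\pi:I\to\{0,1\}$ be a proper 2-coloring.
A point of $\mathbb R^d$ will be written
\[
\big((s_i)_{i\in I},\,c^0,\,c^1,\,U\big)\in
\mathbb R^I\times\mathbb R^3\times\mathbb R^3\times\mathbb R .
\]
Informally, a large value of $s_i$ means that the machine is at vertex $i$. The
vectors $c^0$ and $c^1$ take turns holding the new and the old counter values,
measured in units of $U$.

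Each move $z$ has a \emph{support} $I_z\subseteq I$ and a non-negative quadratic
form $R_z$. There are three kinds of moves.
\begin{enumerate}
\item For each arc $e=(i,j)$ there is an \emph{arc move}, also denoted $e$, with
support $\{i,j\}$. It changes $s_i$ at rate $-1$ and $s_j$ at rate $8$, and changes
nothing else. With $|\cdot|$ the Euclidean norm,
\begin{align*}
R_e&=\big|c^{\pi(i)}-c^{\pi(j)}-Ua_e\big|^2+\sum_{r\in J_e}\big(c^{\pi(i)}_r\big)^2
\qquad(e\ne e_0),\\
R_{e_0}&=\big|c^{\pi(0)}-Ua_{e_0}\big|^2+(U-8s_0-s_1)^2 .
\end{align*}
\item For each vertex $i$ there are \emph{vertex moves} with support $\{i\}$ and
$R_z=0$. Each changes a single coordinate at rate $+1$ or $-1$. If
$i\notin\{0,f\}$, there are two such moves for each coordinate of $c^{\pi(i)}$. If
$i\in\{0,f\}$, there are two for each of $s_i$, $U$, and the coordinates of $c^0$
and $c^1$.
\item One \emph{balancing move} has empty support, $R_z=0$, and the vector which
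makes $\sum u_z=0$.
\end{enumerate}
The set $Z$ of moves does not depend on $n$. The \emph{penalty} of a move is the form
\[
P_z=R_z+\sum_{i\notin I_z}s_i^2 ,
\]
and along a path we write $P(t)=P_{z(t)}(D(t))$.

Let $L$ be the largest of $|I|$ and the $\ell^1$-norms of all $u_z$ and $a_e$. Put
\[
\eta=\frac1{100L},\qquad \epsilon=\frac{\eta^2}{32},\qquad M=\frac{108}{\epsilon},
\qquad \rho=\frac58s_0s_1-s_0^2-\frac1{64}s_1^2 .
\]
The forms of the move system are
\[
Q_{e_0}=MP_{e_0}-\rho,\qquad Q_z=MP_z\quad(z\ne e_0).
\]
Thus $\rho$ is a reward for starting the machine. The next lemma shows that if the
machine does not accept, then a path which has started it cannot return to 0 cheaply.

\begin{lemma}\label{lem:trap}
Suppose $H_n$ does not accept. Let $D$ be a path on $[t_0,t^*]$, and suppose that for
some $\sigma>0$,
\[
s_0(t_0)=\sigma\le s_1(t_0),\qquad P_{e_0}(D(t_0))\le\epsilon\sigma^2,\qquad
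\int_{t_0}^{t^*}P\,dt\le\epsilon\sigma^3 .
\]
Then at every time in $[t_0,t^*]$ there is a vertex $j\ne0$ with $s_j\ge\sigma/4$.
\end{lemma}

\begin{proof}
By rescaling time and space we may assume $\sigma=1$. We construct times
$t_0<t_1<\cdots$ and a walk with arcs $e_m=(i_m,i_{m+1})$, beginning with $e_0$,
such that
\begin{equation}\label{eq:state}
s_{i_m}(t_m)\ge2^m,\qquad s_{i_{m+1}}(t_m)\ge2^m,\qquad
P_{e_m}(D(t_m))\le\eta^22^{-m}.
\end{equation}
Whenever $t_{m+1}$ is defined, we will also have:
\begin{itemize}
\item[$(*)$] On $[t_m,t_{m+1}]$ the coordinate $s_{i_{m+1}}$ is at least $2^m/4$,
and $U$ and $c^{\pi(i_m)}$ each change by at most $\eta4^{-m}$.
\end{itemize}
The hypotheses give \eqref{eq:state} for $m=0$. Suppose $t_0,\dots,t_m$ have been
constructed.

\smallskip
\emph{Step 1: The walk $e_0,\dots,e_m$ is a run.}
Let $U_k=U(t_k)$ and $y_k=c^{\pi(i_k)}(t_k)$. The bound on $R_{e_0}$ gives
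$U_0\ge9-\eta$ and $|y_0-U_0\nu_0|\le\eta$. By $(*)$, every $U_k$ is at least 8.
For $k<m$ we have $\pi(i_{k+2})=\pi(i_k)$, so $(*)$ and the bound on $R_{e_{k+1}}$
give
\[
|y_{k+1}-y_k-U_{k+1}a_{e_{k+1}}|\le2\eta\,2^{-k/2}.
\]
The errors $E_k=y_k-U_k\nu_k$ satisfy
\[
E_{k+1}-E_k=(y_{k+1}-y_k-U_{k+1}a_{e_{k+1}})-(U_{k+1}-U_k)\nu_k .
\]
Since $|\nu_k|\le(k+1)L$, all of them have norm at most
\[
\eta+\sum_{k\ge0}\big(2\eta\,2^{-k/2}+\eta L(k+1)4^{-k}\big)\le(8+2L)\eta\le10L\eta .
\]
For $r\in J_{e_k}$, entry $r$ of $y_k$ has absolute value at most $\eta$, by
\eqref{eq:state}. So entry $r$ of $\nu_k$ has absolute value at most $11L\eta/8<1$.
Being an integer, it is zero. Thus the walk is a run, and in particular
$i_{m+1}\ne f$.

\smallskip
\emph{Step 2: The construction continues, or covers the rest of the path.}
Write $h=i_m$, $j=i_{m+1}$ and $S=2^m$, noting that $j\notin\{0,f\}$. Let $V$ be the
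sum of $s_l$ over all arcs $(j,l)$. No vertex is both an in-neighbor and an
out-neighbor of $j$, so \eqref{eq:state} gives $|V(t_m)|\le L\eta$. Let $t'$ be the
first time $t\ge t_m$ at which $s_j=S/4$, or $V=4S$, or $t=t^*$.

Call a move \emph{stray} if its support omits $j$. On $[t_m,t']$ a stray move has
penalty at least $S^2/16$. Stray moves are therefore in use for total time at most
$16\epsilon/S^2$, and the total $\ell^1$-length of the displacements they cause is
at most
\begin{equation}\label{eq:stray}
16L\epsilon/S^2\le\eta/S^2 .
\end{equation}
The other moves are the arcs into $j$, the arcs out of $j$, and the vertex moves at
$j$. None of these changes $U$ or $c^{\pi(h)}$, and none decreases $8s_j+V$ or
$64s_h+8s_j+V$. As $(L+64)\eta\le1$, throughout $[t_m,t']$ we have
\begin{equation}\label{eq:mono}
8s_j+V\ge8S-1,\qquad 64s_h+8s_j+V\ge72S-1 .
\end{equation}
The first inequality and $V\le4S$ give $s_j\ge3S/8$. So if $V(t')<4S$, then
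$t'=t^*$ and $s_j\ge S/4$ on all of $[t_m,t^*]$. In this case we stop.

Otherwise $V(t')=4S$. Let $t''$ be the last time before $t'$ at which $V=3S$. The
only non-stray moves that change $V$ are the arcs out of $j$, which do so at rate 8.
By \eqref{eq:stray}, they are in use within $[t'',t']$ for total time at least
$(S-\eta)/8\ge S/16$. So there is a time $t_{m+1}\in[t'',t']$ at which an arc
$e_{m+1}=(j,l)$ is in use and
\[
P(t_{m+1})\le16\epsilon/S=\eta^2/(2S).
\]
At that time $3S\le V\le4S$, and $|s_i|\le\eta$ for all $i\notin\{j,l\}$, including
$i=h$. Hence $s_l\ge3S-L\eta\ge2S$, while \eqref{eq:mono} gives
$8s_j\ge68S-1-64\eta\ge16S$. This proves \eqref{eq:state} for $m+1$, and $(*)$
follows from \eqref{eq:stray} and the choice of $t'$.

\smallskip
The path is bounded, so by \eqref{eq:state} the construction eventually stops. The
conclusion then follows from $(*)$ and the stopping case.
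\end{proof}

\begin{proposition}\label{prop:machine}
The move system has a loop of negative cost if, and only if, $H_n$ accepts.
\end{proposition}

\begin{proof}
Suppose a run with arcs $e_m=(i_m,i_{m+1})$ ends at $f$. Starting from 0, use vertex
moves at $0$ to set $s_0=1$ and $U=8$. Then, for $m=0,1,\dots$ in turn, use vertex
moves at $i_m$ to set $c^{\pi(i_m)}=8\nu_m$, and use the arc move $e_m$ until
$s_{i_m}=0$. At the end, return to 0 by vertex moves at $f$. The penalty vanishes
throughout this loop. The move $e_0$ is used once, with $(s_0,s_1)=(1-t,8t)$ for
$0\le t\le1$. So the cost is
\[
-\int_0^1\big(5t(1-t)-(1-t)^2-t^2\big)\,dt=-\frac16 .
\]

Now suppose $H_n$ does not accept. Consider any loop $D$ on $[0,\tau]$, and let
$\Pi=\int P\,dt$. Note that $\rho\le6s_0^2$ always. Let $A$ be the set of times at
which $e_0$ is in use, $\rho>0$, and $s_0>0$. At such times $\frac58s_0s_1>s_0^2$,
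so $s_1\ge s_0$. We claim that
\begin{equation}\label{eq:reward}
\int_A\rho\,dt\le54\,\Pi/\epsilon .
\end{equation}

Fix $\sigma_0>0$, and consider the closed set
\[
K=\{t:\ \sigma_0\le s_0(t)\le s_1(t),\ \ P_{e_0}(D(t))\le\epsilon s_0(t)^2\}.
\]
At times in $A\smallsetminus K$, either $s_0<\sigma_0$ or $s_0^2<P/\epsilon$. These
times contribute at most $6\sigma_0^2\tau+6\Pi/\epsilon$ to the integral in
\eqref{eq:reward}.

If $K$ is non-empty, let $t_0$ be its first element and $\sigma=s_0(t_0)$. As
$D(\tau)=0$, Lemma \ref{lem:trap} shows that the total penalty on $[t_0,\tau]$
exceeds $\epsilon\sigma^3$. Choose $t^*$ so that the total penalty on $[t_0,t^*]$ is
exactly $\epsilon\sigma^3$. The lemma applies to this interval.

Any move that increases $s_0$ has support contained in $\{0\}$, and so has penalty
at least $\sigma^2/16$ on $[t_0,t^*]$. Such moves therefore increase $s_0$ there by
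a total of at most $16L\epsilon\sigma\le\sigma$. Consequently $s_0\le2\sigma$ on this
interval. Since $e_0$ decreases $s_0$ at rate 1, it is in use with $s_0>0$ for total
time at most $2\sigma$. Thus
\[
\int_{A\cap[t_0,t^*]}\rho\,dt\le6(2\sigma)^2\cdot2\sigma
=\frac{48}\epsilon\int_{t_0}^{t^*}P\,dt .
\]
Repeat the argument from the first element of $K\cap[t^*,\tau]$, and so on. Each
interval carries penalty at least $\epsilon\sigma_0^3$, so finitely many of them,
with disjoint interiors, cover $K$. Together they contribute at most
$48\Pi/\epsilon$. Letting $\sigma_0\to0$ proves \eqref{eq:reward}.

The map $t\mapsto-D(\tau-t)$ is also a loop, using the same moves in reverse order.
Quadratic forms are unchanged by negation, so applying \eqref{eq:reward} to this
loop gives the same bound for the times with $s_0<0$. The cost of $D$ is therefore
at least $M\Pi-108\,\Pi/\epsilon=0$.
\end{proof}

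\section{Main result}\label{sec:main}

Let $Z$ be the set of moves constructed above, and $k_0=|Z|+3$. This is an absolute
constant. Write $\Lambda_n$ for the function $\Lambda$ obtained from $H_n$. Its
coefficients are computable from $n$. After multiplying all $Q_z$ by a positive
integer, we may assume that the numbers $Q_z(u_x,u_y)$ are integers.

\begin{theorem}\label{thm:main}
Fix any tree $T$ having a node with at least $k_0$ non-leaf neighbors. Then no
algorithm decides, given rational numbers $w_0$ and $w_q$, whether
\[
w_0+\sum_qw_q\,CF_q\ge0
\]
holds under the NMSC for every binary network with tree of blobs $T$.
\end{theorem}

\begin{proof}
At the given node, select one pair for each move, and single taxa $p,r,o$ from three
further branches. Let $C=\sum_{x,y,z}|Q_z(u_x,u_y)|$, so that $|\Lambda_n|\le C$ on
every table. Consider the inequality
\begin{equation}\label{eq:final}
\Lambda_n+2C\sum_{z\in Z}\Gamma_z(r)\ge0 .
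\end{equation}

Suppose $H_n$ does not accept, and take a network with tree of blobs $T$. By Lemma
\ref{lem:root}, every $\Gamma_z(r)$ is non-negative. If all the pairs are clades,
then $\Lambda_n\ge0$ by Propositions \ref{prop:loops}(a) and \ref{prop:machine}. If
not, some $\Gamma_z(r)$ is at least $1/2$. In both cases \eqref{eq:final} holds.

Suppose $H_n$ accepts. Take the random caterpillar of Proposition
\ref{prop:loops}(b) with $\delta=1/2$, giving $p$ the uniform distribution on
$[-1,0]$ and $r$ that on $[1,2]$. Then $\Lambda_n<0$. Each taxon in a pair lies on
either side of $r$ with probability $1/2$, and $p,o$ are at the two ends. So
$CF_{zz|ro}=CF_{zz|rp}=1/4$ and $CF_{zr|po}=0$, giving $\Gamma_z(r)=0$. By Lemma
\ref{lem:comb}, \eqref{eq:final} fails at a point of $\Mbar(T)$, and hence at a
point of $\M(T)$.

The theorem now follows from Lemma \ref{lem:minsky}.
\end{proof}

To pass from inequalities to data, consider a finite list of binary gene trees on
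$X$, of which $n_q$ display the quartet $q$. Up to a factor independent of the
network, the quartet \emph{pseudolikelihood} \cite{SNaQ} is $\prod_qCF_q^{\,n_q}$.
For the star tree every $CF_q$ is $1/3$. The next lemma lets us adjust the counts
for one set of four taxa at a time.

\begin{lemma}\label{lem:counts}
Let $|X|\ge5$, and let $a,b,c,d\in X$ be distinct. Some integer combination of binary
trees on $X$ has quartet counts $-2$ for $ac|bd$, $1$ for each of $ab|cd$ and
$ad|bc$, and $0$ for all other quartets.
\end{lemma}

\begin{proof}
For a partition of $X$ into non-empty sets $A,B,C,D$, choose a rooted binary tree on
each part. Let $\Delta(A,B,C,D)$ be the tree joining these as $AB|CD$ minus the tree
joining them as $AC|BD$. Only quartets with one taxon in each part have non-zero
counts in this difference. With $R=X\smallsetminus\{a,b,c,d\}$, take
\[
\Delta(a,b,c,R\cup\{d\})+\Delta(a,d,c,R\cup\{b\})-\Delta(a,\{b,d\},c,R).
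\]
The quartets meeting $R$ cancel, leaving $(ab|cd-ac|bd)+(ad|bc-ac|bd)$.
\end{proof}

\begin{theorem}\label{thm:PL}
Let $T^*$ be the tree with a central node adjacent to $|Z|$ cherries and one leaf
$o$. No algorithm decides, given a finite list of binary gene trees on its taxa,
whether some binary network with tree of blobs $T^*$ and outgroup $o$ has a strictly
larger pseudolikelihood than the star tree.
\end{theorem}

\begin{proof}
Select all the taxa, with the cherries as pairs. When $o$ is an outgroup, all the
pairs are clades. Write $\Lambda_n=\sum_qw_q(CF_q-\frac13)$, with integers $w_q$.

For each quartet $q$, take $w_q$ times the combination from Lemma \ref{lem:counts}
having count $-2$ at $q$, and sum these. Then add enough copies of the set of all
binary trees to make every multiplicity positive. This set displays all quartets
equally often. We obtain a list of gene trees, computable from $n$, for which every
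table satisfies
\[
\sum_qn_q(3CF_q-1)=3\sum_qw_q(1-3CF_q)=-9\Lambda_n .
\]
The logarithm of the ratio of a network's pseudolikelihood to that of the star tree is
\begin{equation}\label{eq:PL}
\sum_qn_q\log(3CF_q).
\end{equation}
Since $\log x\le x-1$, this is at most $-9\Lambda_n$. If $H_n$ does not accept, it is
thus never positive, by Propositions \ref{prop:loops}(a) and \ref{prop:machine}.

If $H_n$ accepts, take the random caterpillar of Proposition \ref{prop:loops}(b).
Were all the $G_z$ equal, the taxa other than $o$ would be exchangeable and all $CF$s
would be $1/3$. Now a quartet in a caterpillar does not depend on the order of its
first two taxa. So changing the $G_z$ can affect it only if at least three of its
taxa have positions in $[0,1]$, which has probability at most $4\delta^3$. Hence
$CF_q=\frac13+O(\delta^3)$ for every $q$, and \eqref{eq:PL} equals
\[
-9\Lambda_n+O(\delta^6)=9c\delta^3+O(\delta^6).
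\]
This is positive for small $\delta$. By Lemma \ref{lem:comb} and continuity,
\eqref{eq:PL} is positive for some network with tree of blobs $T^*$ and outgroup $o$.
Lemma \ref{lem:minsky} completes the proof.
\end{proof}

\begin{corollary}
Among binary networks with tree of blobs $T^*$ and outgroup $o$, there is no
computable function $g$ with the following property: whenever some network has a
larger pseudolikelihood than the star tree for a list of $m$ gene trees, one with at
most $g(m)$ hybrid nodes does.
\end{corollary}

\begin{proof}
There are finitely many network topologies on these taxa with at most $g(m)$ hybrid
nodes. On each, the $CF$s are computable polynomials with rational coefficients in
the hybridization parameters and the quantities $e^{-\ell}$, for $\ell$ an edge length
(see \cite[Section 3]{Quintets}). Whether one of these networks improves on the star
tree is thus decidable by the Tarski--Seidenberg theorem. This would contradict
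Theorem \ref{thm:PL}.
\end{proof}

The strict inequalities obtained in the accepting case persist under small changes of
the numerical parameters. Restricting to generic parameters, which suffices for
identifying the tree of blobs in \cite{ABMR}, therefore does not affect Theorems
\ref{thm:main} and \ref{thm:PL}. Bounding the number of hybrid nodes does, since both
questions then become decidable. For the tree $T^*$, some restriction on blobs is thus
needed for exact pseudolikelihood comparison to be possible at all.

\medskip

These results have limits. The constant $k_0$ depends on a universal program, and we
have not tried to make it small. The gain in pseudolikelihood in Theorem \ref{thm:PL}
may be extremely slight, so nothing here prevents fitting a network to a prescribed
accuracy. Our constructions also use the independence of lineages at hybrid nodes, and
do not apply to models in which lineages in one population must follow the same parent.

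Two questions remain. Theorem \ref{thm:six} does not cover trees on five taxa, binary
trees, or star trees, and we do not know whether $\M(T)$ is semialgebraic in those
cases beyond four taxa. Also, Theorem \ref{thm:main} concerns whether $\M(T)$ meets a
given open half-space. We have not determined whether membership of a single rational
table in $\M(T)$ is decidable.

\begin{thebibliography}{99}

\bibitem{AABR} E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes. Beyond level-1:
Identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.

\bibitem{ABGR} E.~S. Allman, H.~Ba\~nos, M.~Garrote-L\'opez, and J.~A. Rhodes.
Identifiability of level-1 species networks from gene tree quartets.
arXiv:2401.06290, 2024.

\bibitem{ABMR} E.~S. Allman, H.~Ba\~nos, J.~D. Mitchell, and J.~A. Rhodes. The tree of
blobs of a species network: Identifiability under the coalescent.
\emph{J. Math. Biol.}, 86:10, 2023. arXiv:2205.03466.

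\bibitem{TINNiK} E.~S. Allman, H.~Ba\~nos, J.~D. Mitchell, and J.~A. Rhodes. TINNiK:
Inference of the tree of blobs of a species network under the coalescent model.
\emph{Algorithms Mol. Biol.}, 19, 2024.

\bibitem{AMP} E.~Asarin, O.~Maler, and A.~Pnueli. Reachability analysis of dynamical
systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.},
138:35--65, 1995.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic
Geometry}. Springer, second edition, 2006.

\bibitem{BP} D.~Brosch and D.~Puges. Getting to the root of the problem: Sums of
squares for infinite trees. arXiv:2404.12838, 2024.

\bibitem{CMA} V.~Chatziafratis, M.~Mahdian, and S.~Ahmadian. Maximizing agreements for
ranking, clustering and hierarchical clustering via MAX-CUT. In \emph{Proc. AISTATS},
2021.

\bibitem{Quintets} J.~Cummings, M.~Curiel, B.~Currie, B.~Kagy, U.~Ranasinghe, and
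J.~A. Rhodes. Identifiability of phylogenetic networks and quintet concordance
factors. arXiv:2608.03544, 2026.

\bibitem{Currie} B.~Currie, A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill,
C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum. Semialgebraic conditions for
identifying triangles in phylogenetic networks. arXiv:2606.26673, 2026.

\bibitem{Frohn} M.~Frohn, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Kelk.
Reconstructing semi-directed level-1 networks using few quarnets.
arXiv:2409.06034, 2024.

\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph
homomorphism densities. \emph{J. Amer. Math. Soc.}, 24:547--565, 2011.

\bibitem{HKPV} T.~A. Henzinger, P.~W. Kopke, A.~Puri, and P.~Varaiya. What's decidable
about hybrid automata? \emph{J. Comput. System Sci.}, 57:94--124, 1998.

\bibitem{Lehmann} E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric
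tests. \emph{Ann. Math. Statist.}, 22:165--179, 1951.

\bibitem{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Positivity} Positivity is undecidable for polynomial maps. Preprint,
arXiv:2612.22225, 2026.

\bibitem{RBXA} J.~A. Rhodes, H.~Ba\~nos, J.~Xu, and C.~An\'e. Identifying circular
orders for blobs in phylogenetic networks. arXiv:2402.11693, 2024.

\bibitem{Seki} S.~Seki. Absoluteness of subword inequality is undecidable.
arXiv:1108.2758, 2011.

\bibitem{SNaQ} C.~Sol\'is-Lemus and C.~An\'e. Inferring phylogenetic networks with
maximum pseudolikelihood under incomplete lineage sorting. \emph{PLoS Genet.},
12:e1005896, 2016.

\end{thebibliography}
\end{document}
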